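# The Limits of Quasi-Orthogonality on Graded Simplicial Meshes

Claude

*Autonomous unpublished manuscript*

A quasi-projection replaces the globally supported dual basis of a spline space by short functions from the same space, chosen so that polynomials are still reproduced. This is known to be possible on uniform grids, and in one variable for arbitrary knots. We show that it can fail in several variables. For every degree $n\ge1$ and dimension $d\ge3n$, we construct a shape-regular simplicial mesh of $\mathbb R^d$ on which a nonzero polynomial of degree $n$ is orthogonal to all compactly supported continuous splines of degree $n$. For the same $n$ and $d$, we obtain uniformly shape-regular periodic meshes on which quasi-duals of full order $n+1$ need a support radius of at least $c\log\Lambda$ layers of elements, where $\Lambda$ is the ratio of the largest to the smallest element diameter. Both results are sharp. On every shape-regular mesh, in any dimension, the continuous splines of degree $n$ have a quasi-orthogonal basis of order $n$ with bounded radius. If $\Lambda$ is finite, they also have one of order $n+1$ with radius $O(\log 2\Lambda)$.

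## 1. INTRODUCTION

The least-squares approximation of a function $s$ in a spline space $V$ with basis $(\varphi_k)$ is

$$Ps=\sum_k\langle s,\mathring\varphi_k\rangle\varphi_k, \tag{1}$$

where the dual functions $\mathring\varphi_k\in V$ usually have global support. For the integer translates of one generator, Unser [14] proposed to use instead a *quasi-projection*

$$Qs=\sum_k\langle s,\tilde\varphi_k\rangle\varphi_k \tag{2}$$

whose analysis functions $\tilde\varphi_k$ still belong to $V$ but have short support. He obtained such *quasi-duals*, as well as *quasi-orthogonal* bases with $\tilde\varphi_k=\varphi_k$, by matching finitely many moments. The resulting operators reproduce polynomials and attain the full Strang–Fix order [13] of the space. The error analysis was refined by Blu and Unser [3].

The requirement $\tilde\varphi_k\in V$ distinguishes (2) from a general quasi-interpolant. It means that $Qs$ is computed from the measurements $\langle s,\varphi_k\rangle$ by a sparse substitute for the inverse Gram matrix. This is what is needed for tight wavelet frames with vanishing moments [5] and for high-order mass lumping by approximate duals [11].

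Two earlier results indicate how much of the theory survives on irregular meshes. In one variable, Chui, He, and Stöckler [5] constructed approximate duals of full order for B-splines with arbitrary knots, with a bandwidth that depends only on the degree. For continuous splines of degree $n$ on simplicial meshes in any dimension, Diening, Storn, and Tscherpel [8, Theorem 3.2] gave a local self-adjoint operator of the form (2) that reproduces degree $n-1$. This is one degree less than the space allows. If discontinuous analysis functions are admitted, full order is classical. In dimensions one and two, Führer and Sánchez [9] obtain it even with discontinuous analysis functions of degree $n-1$.

The purpose of this paper is to show that the missing degree cannot in general be recovered within $V$, and to find what it costs when it can. Our main example, for $d\ge3n$, is a shape-regular mesh of $\mathbb R^d$ on which every measurement of a certain polynomial of degree $n$ is zero. In the simplest case it is a tetrahedral mesh of $\mathbb R^3$ for which the centers of mass of all the hat functions lie in one plane.

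Strongly graded and nested meshes have been used before to disprove stability of $P$, in $H^1$ by Bank and Yserentant [1] and in $L_\infty$ by Oswald [12]. We borrow the idea of geometric nesting from these works. Their examples concern the size of a norm, whereas here infinitely many integrals must vanish exactly.

The paper is organized as follows. Section 2 contains the definitions, and Section 3 constructs the example. In Section 4, we derive lower bounds for the support and for the approximation error. In Section 5, we construct quasi-orthogonal bases that match these bounds. Section 6 lists the cases that remain open. The one explicit computation is given in the Appendix.

## 2. PRELIMINARIES: SPLINE SPACES AND QUASI-DUALITY

### 2.1. Meshes and Spline Spaces

A *mesh* $\mathcal T$ is a locally finite, face-to-face collection of closed $d$-simplices whose union $\Omega\subset\mathbb R^d$ has connected interior. Let $h_T$ be the diameter of $T$. The mesh is *shape-regular*, with constant $\sigma$, if each $T$ contains a ball of radius $h_T/\sigma$, and $h_T\le\sigma h_{T'}$ whenever $T$ and $T'$ intersect. We set

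$$h=\sup_T h_T,\qquad \Lambda=\sup_{T,T'}h_T/h_{T'} .$$

Both quantities may be infinite. We write $\operatorname{dist}(T,T')$ for the distance in the graph in which intersecting simplices are neighbors.

A *spline* is a real continuous function on $\Omega$ whose restriction to each simplex belongs to $\pi^n$, the space of polynomials of degree at most $n$. The square-integrable splines form the space $V$, and $P$ is the orthogonal projector of $L_2(\Omega)$ onto $V$. The norm of $L_2(T)$ is $\|\cdot\|_T$.

Let $\lambda_u$ be the piecewise linear hat function of the vertex $u$. The *Bernstein monomials* are the products $\lambda_{u_1}\cdots\lambda_{u_n}$, where the $u_i$ are vertices, not necessarily distinct, of a common simplex. Every spline has a unique expansion in these monomials. It vanishes on a face if and only if the coefficients of the monomials formed from the vertices of that face are zero.

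### 2.2. Quasi-Dual Families

Two families $(\varphi_k)$ and $(\tilde\varphi_k)$ in $V$ have *radius* $R$ if, for each $k$, both functions are supported in the simplices within distance $R$ of some simplex $T_k$. Each simplex may serve as $T_k$ only finitely often. The sum (2) is then locally finite and is defined for every locally integrable $s$.

**DEFINITION 1.** Two families in $V$ of finite radius are *quasi-dual of order $L$* if $Qp=p$ for all $p\in\pi^{L-1}$. A Riesz basis of $V$ is *quasi-orthogonal of order $L$* if it is its own quasi-dual of that order.

Full order means $L=n+1$. Quasi-dual families are not required to be stable or linearly independent, so our lower bounds also cover frames.

The definition in [14] is stricter. For a quasi-orthogonal generator, it requires in addition that $1-|\hat\varphi(\omega)|^2=O(\omega^{2L})$. This amounts to $\langle s-Qs,s\rangle=O(h^{2L})$ for band-limited $s$. The bases of Theorem 3 satisfy an estimate of this stronger kind as well.

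## 3. A POLYNOMIAL WITH VANISHING MEASUREMENTS

### 3.1. The Basic Cell

Use coordinates $(x,y,z)$ in $\mathbb R^3$, and let

$$\begin{aligned}
e_1&=(1,0,18), & e_2&=(0,1,1), & e_3&=(-1,-1,1),\\
f_1&=(0,0,162), & f_2&=(-1,\tfrac{19}{4},9), & f_3&=(-8,-52,9).
\end{aligned} \tag{3}$$

Let $O$ be the octahedron with vertices $\pm e_i$, and let $M$ be the linear map with $Me_i=f_i$.

**PROPOSITION 1.** *We have $z\circ M=9z$, and the matrices $(M/9)^j$, $j\in\mathbb Z$, are uniformly bounded. The octahedron $O$ lies in the interior of $MO$, and $MO$ has a centrally symmetric triangulation $\mathcal K$ with the following properties.*

(i) *Its vertices are $0$, $\pm e_i$, and $\pm f_i$. In particular, it does not subdivide the facets of $MO$.*

(ii) *It contains the eight cones from $0$ over the facets of $O$.*

(iii) *Its hat functions satisfy $\int_{MO}z\,\lambda_u=0$ for $u=\pm e_1,\pm e_2,\pm e_3$.*

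The proof is given in the Appendix. We call the eight tetrahedra in (ii) the *core* of $\mathcal K$ and the others its *shell*. The boundedness of the powers of $M/9$ will let us stack infinitely many shells without losing shape regularity.

### 3.2. Construction of the Mesh

**THEOREM 1.** *Let $n\ge1$ and $d\ge3n$. There exist a shape-regular mesh $\mathcal T$ of $\mathbb R^d$ and a product $p$ of $n$ distinct coordinates such that*

$$\int_{\mathbb R^d}p\,v=0 \tag{4}$$

*for every spline $v$ of degree $n$ on $\mathcal T$ for which $pv$ is integrable. In particular, this mesh has no quasi-dual families of order $n+1$.*

*Proof.* **The mesh.** Write $\mathbb R^d=E_1\oplus\dots\oplus E_r$, where $E_1,\dots,E_n$ are copies of $\mathbb R^3$ and the remaining $d-3n$ blocks are copies of $\mathbb R$. Let $p=z_1\cdots z_n$, where $z_i$ is the third coordinate in $E_i$.

For $i\le n$, let $O_i,M_i,\mathcal K_i$ be copies of $O,M,\mathcal K$. For $i>n$, let $O_i=[-1,1]$ and $M_i=9$, and let $\mathcal K_i$ be the partition of $[-9,9]$ with vertices $0,\pm1,\pm9$. Its core consists of the two intervals in $O_i$.

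For nonnegative integers $k_1,\dots,k_r$, the set

$$K(k)=\operatorname{conv}\bigcup_{i=1}^rM_i^{k_i}O_i$$

is a cross-polytope, that is, the convex hull of a basis of $\mathbb R^d$ and its negative. Start from $k=0$ and increase the entries by one in cyclic order. This gives an increasing sequence of cross-polytopes. Triangulate the first by the cones from $0$ over its facets.

Consider the step from $K=K(k)$ to $K^+$ in which $k_i$ is increased. Let $K'$ be the convex hull of the sets $M_l^{k_l}O_l$ with $l\ne i$. Let $\mathcal J$ be the join of $M_i^{k_i}\mathcal K_i$ with the boundary complex of $K'$. Its $d$-simplices are the convex hulls of a maximal simplex of $M_i^{k_i}\mathcal K_i$ and a facet of $K'$. If $r=1$, we simply take $\mathcal J=M^{k_1}\mathcal K$.

The complex $\mathcal J$ triangulates $K^+$, and the simplices that come from the core fill $K$. We add the other simplices to the mesh. Since $\mathcal J$ does not subdivide the facets of $K$ or of $K^+$, the mesh remains face-to-face.

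Put $\mathbf M=M_1\oplus\dots\oplus M_r$ and $K_j=\mathbf M^jK(0)$. Then $K_j\subset\operatorname{int}K_{j+1}$. The simplices between $K_j$ and $K_{j+1}$ are the images under $\mathbf M^j$ of the finitely many between $K_0$ and $K_1$. By Proposition 1, their diameters and inradii are comparable to $9^j$, and the $K_j$ exhaust $\mathbb R^d$. The resulting mesh is therefore shape-regular.

**Odd splines.** Call a function *odd* if it changes sign under each of the $n$ maps that negate the component in $E_i$, $i\le n$. The mesh is invariant under these maps and $p$ is odd. Hence only the odd part of $v$ contributes to (4).

Consider any join of centrally symmetric complexes, one in each block. A Bernstein monomial that involves no nonzero vertex of some $E_i$, $i\le n$, is invariant under the $i$th map, so its odd part is zero. A monomial has only $n$ factors. Consequently, every odd spline on such a join is a linear combination of the functions

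$$\prod_{i=1}^n(\lambda_{u_i}-\lambda_{-u_i}),\qquad u_i\text{ a nonzero vertex in }E_i. \tag{5}$$

This applies in particular to the boundary complex of $K(k)$. There, $\lambda_u-\lambda_{-u}$ is the restriction of a linear function of the block containing $u$. Thus *the trace of an odd spline on $\partial K(k)$ is the trace of an odd polynomial in $\pi^n$.*

**Induction.** We show, for each cross-polytope $K$ in the sequence, that $\int_Kpv=0$ whenever $v$ is an odd spline on $K$ that vanishes on $\partial K$.

The triangulation of $K(0)$ is a join of the kind just considered. All the monomials in (5) belong to its boundary faces, so $v=0$.

Assume the assertion for $K$, and let $v$ be an odd spline on $K^+$ that vanishes on $\partial K^+$. Choose an odd $q\in\pi^n$ with $q=v$ on $\partial K$. The induction hypothesis gives $\int_Kp(v-q)=0$. We may therefore replace $v$ by $q$ inside $K$ without changing its integral against $p$.

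The new function is an odd spline on the join $\mathcal J$, and it vanishes on $\partial K^+$. In its expansion (5), only products that involve an interior vertex of $\mathcal J$ can occur. If $i>n$, there are none. If $i\le n$, it remains to consider monomials

$$\lambda_u\prod_{l\le n,\ l\ne i}\lambda_{u_l},\qquad u\in\{\pm M^{k_i}e_1,\pm M^{k_i}e_2,\pm M^{k_i}e_3\}.$$

Write a point as $(\xi,x')$ with $\xi\in E_i$, and fix $x'\in t\,\partial K'$ with $0\le t<1$. When $r=1$, take $t=0$. The corresponding slice of $K^+$ is $(1-t)M^{k_i+1}O$. On this slice, the functions $\lambda_{u_l}$ and $z_l$ with $l\ne i$ are constant, and

$$\lambda_u(\xi,x')=(1-t)\,\lambda_u\big(\xi/(1-t),0\big).$$

Since $z\circ M=9z$, the integral over the slice is a multiple of one of the integrals in Proposition 1(iii). It is therefore zero. This completes the induction and proves (4) for compactly supported $v$.

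**Integrable products.** Let $v=\sum_\alpha v_\alpha B_\alpha$ be the expansion of $v$ in Bernstein monomials. On each simplex,

$$\int_T|p|\sum_\alpha|v_\alpha|B_\alpha\le C|T|\,\|p\|_{L_\infty(T)}\|v\|_{L_\infty(T)}\le C'\int_T|pv|.$$

The last inequality follows from affine invariance and compactness, because a product of nonzero polynomials is nonzero. If $pv$ is integrable, we may thus integrate term by term, and every term vanishes. ■

In matrix language, the Gram matrix of the Bernstein basis annihilates the coefficient sequence of $p$. No matrix with finitely many entries in each row can then invert it on polynomials. Passing to decaying analysis functions does not help either, since each measurement of $p$ is zero or fails to converge absolutely.

## 4. LOWER BOUNDS

### 4.1. Periodic Meshes

The mesh of Theorem 1 has $\Lambda=\infty$. Finite portions of it give quantitative bounds.

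**THEOREM 2.** *Let $n\ge1$ and $d\ge3n$. There are periodic meshes $\mathcal T_J$ of $\mathbb R^d$, $J\ge1$, with a common shape constant and with $\Lambda(\mathcal T_J)$ comparable to $9^J$, that have the following properties.*

(i) *Quasi-dual families of order $n+1$ on $\mathcal T_J$ have radius*

$$R>\frac J2\ge\frac{\log\Lambda}{2\log9}-C. \tag{6}$$

(ii) *Fix $J$. For each $\tau>0$, let $Q_\tau$ be any operator (2) formed from spline families of radius $R\le J/2$ on the scaled mesh $\tau\mathcal T_J$. Then some $s\in C_c^\infty(\mathbb R^d)$ satisfies*

$$\limsup_{\tau\to0}\ \tau^{-n}\|s-Q_\tau s\|_{L_2}>0. \tag{7}$$

On the same meshes, the least-squares error is $O(\tau^{n+1})$. The loss in (7) is thus due to locality.

*Proof.* The Delaunay tessellation of the lattice $\{x\in\mathbb Z^d:\sum x_i\text{ even}\}$ has a cross-polytope around each integer point with odd coordinate sum. Subdivide all its nonsimplicial faces, in order of increasing dimension, by coning from their barycenters. The facets of the cross-polytopes are not affected.

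Apply an affine map that takes one of these cross-polytopes to $K_0$, and then apply $\mathbf M^J$. Inside each resulting translate of $K_J$, use the corresponding translate of the mesh of Theorem 1. This defines $\mathcal T_J$. The statements about its shape constant and about $\Lambda$ follow from the boundedness of the powers of $\mathbf M/9$.

Since $K_j\subset\operatorname{int}K_{j+1}$, a simplex that meets $K_j$ lies in $K_{j+1}$ for $j<J$. Suppose that $2R\le J$ and that $\varphi_k$ does not vanish identically on $K_0$. Then $\tilde\varphi_k$ is supported in $K_{2R}\subset K_J$. It is a compactly supported spline on the mesh of Theorem 1, so $\langle p,\tilde\varphi_k\rangle=0$. Hence

$$Qp=0\quad\text{on }K_0, \tag{8}$$

which proves (i).

For (ii), choose $\chi\in C_c^\infty$ equal to one on $[-2,2]^d$, and let $s_\alpha=\chi x^\alpha$ for $|\alpha|\le n$. Let $x_0\in[-1,1]^d$ be the center of one of the translates of $\tau K_J$. The function $\chi\,p(\cdot-x_0)$ is a combination of the $s_\alpha$ with coefficients bounded by one. For small $\tau$, its image under $Q_\tau$ vanishes on $x_0+\tau K_0$, by (8). Since $p$ is homogeneous of degree $n$,

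$$\sum_\alpha\|s_\alpha-Q_\tau s_\alpha\|^2_{L_2(x_0+\tau K_0)}\ge c\,\tau^{2n+d}.$$

There are at least $c_J\tau^{-d}$ such centers, and the sets $x_0+\tau K_0$ are disjoint. Summation shows that one of the finitely many $s_\alpha$ satisfies (7). ■

### 4.2. Planar Domains

If the domain has a boundary, the logarithmic bound already appears in two dimensions.

**PROPOSITION 2.** *For $n=1$, there are uniformly shape-regular meshes of nonconvex polygons, with $\Lambda\to\infty$, on which quasi-dual families of order two have radius $R\ge c\log\Lambda-C$.*

*Proof.* Let $\mu\in(2,3)$ be a root of $\mu^4-2\mu^3-2\mu+1=0$. For $2/(\mu+1)<\xi<2\mu/(\mu+1)$, define points and triangles in the $(x,y)$ plane by

$$a_k=(\mu^k,(-\mu)^k),\quad b_k=(\xi\mu^k,0),\quad S_k=[a_{k-1},a_k,b_k],\quad U_k=[a_k,b_k,a_{k+1}].$$

The triangles $[a_{k-1},a_k,a_{k+1}]$ tile the wedge $|y|\le x$, $x>0$, and $b_k$ is interior to the $k$th of them. Thus the $S_k$ and $U_k$ with $0\le k\le J$ triangulate a polygon. The similarity $(x,y)\mapsto(\mu x,-\mu y)$ shifts the index by one. The meshes are therefore uniformly shape-regular, and $\Lambda$ is comparable to $\mu^J$.

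As $\xi$ runs through its interval, $|S_0|/|U_0|$ runs from $0$ to $\infty$. Choose $\xi$ so that this ratio is $\mu$.

On a triangle $T$ with vertices $u,v,w$, we have $12\int_Ty\lambda_u=|T|(2y_u+y_v+y_w)$. In the doubly infinite strip, $b_0$ belongs to $S_0,U_0$, and $a_0$ belongs to $U_{-1},S_0,U_0,S_1$. Hence

$$12\int y\lambda_{b_0}=|S_0|(1-\mu^{-1})+|U_0|(1-\mu)=0,$$

$$12\int y\lambda_{a_0}=|U_0|\,(1+\mu^3)\left(\frac{2\mu-1}{\mu^3}+2-\mu\right)=0.$$

By similarity, $y$ is orthogonal to all the hat functions of the polygon except possibly those of $a_{-1},a_0,a_J,a_{J+1}$.

The indices of intersecting triangles differ by at most two. Take $J$ even, and suppose that $4R<J/2-1$. If $\varphi_k$ is nonzero on $S_{J/2}$, then $\tilde\varphi_k$ vanishes at the four exceptional vertices. Thus $Qy=0$ on $S_{J/2}$, and reproduction of $y$ requires $R\ge(J-2)/8$. ■

## 5. QUASI-ORTHOGONAL BASES

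We now show that the logarithm in (6) is also sufficient, and that no more than one order is ever lost. In this section, constants depend only on $d$, $n$, and $\sigma$. We write $|s|_L$ for the seminorm of the Sobolev space $W_2^L(\mathbb R^d)$.

**THEOREM 3.** *Let $\mathcal T$ be any shape-regular mesh, let $n\ge1$, and let $0<\varepsilon\le1/2$.*

(a) *If $\Lambda<\infty$, then $V$ has a quasi-orthogonal basis of order $L=n+1$ and radius at most $C\log(\Lambda/\varepsilon)$.*

(b) *With no condition on $\Lambda$, it has a quasi-orthogonal basis of order $L=n$ and radius at most $C\log(1/\varepsilon)$.*

*In both cases, the basis can be chosen so that $(1-\varepsilon)P\le Q\le P$ and, if $h<\infty$,*

$$\|Ps-Qs\|^2\le\langle Ps-Qs,s\rangle\le\varepsilon^2h^{2L}|s|_L^2,\qquad s\in W_2^L(\mathbb R^d). \tag{9}$$

The proof occupies the rest of this section. For $0<\eta\le1/2$, we first construct quasi-orthogonal bases of the two orders such that

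$$\|P-Q\|\le\eta,\qquad R\le C\log(\Lambda_*/\eta), \tag{10}$$

where $\Lambda_*=\Lambda$ in case (a) and $\Lambda_*=1$ in case (b). The remaining assertions are derived in Section 5.3.

From now on, $(\varphi_k)$ denotes the Bernstein monomials normalized in $L_2$, and $T_k$ is a simplex in the support of $\varphi_k$. By norm equivalence on each simplex, this is a Riesz basis with uniform bounds. Its radius is one. The coefficients of a polynomial $p=\sum c_k(p)\varphi_k\in\pi^n$ satisfy $|c_k(p)|\le C\|p\|_{T_k}$. The distance between two indices means the distance between their simplices.

We will use the following observation twice. Let $(\psi_k)$ be quasi-orthogonal with radius $R$ and operator $Q$. Let $g$ be a real polynomial with $g(1)=1$ that has no zero on the spectrum of $Q|_V$. Then $(g(Q)\psi_k)$ is quasi-orthogonal of the same order, with

$$\text{radius }(2\deg g+1)R\quad\text{and operator }Q\,g(Q)^2. \tag{11}$$

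Indeed, $Q$ is self-adjoint, enlarges supports by at most $2R$ layers, and fixes the polynomials in question.

### 5.1. Construction of Full Order

Let $G$ be the Gram matrix of $(\varphi_k)$, and let $W=G^{-1/2}$. The functions $\sum_jW_{jk}\varphi_j$ form Löwdin's orthonormal basis [10]. As in [14], we will shorten the orthonormal functions while preserving their action on polynomials. Without shift invariance, this has to be done on the analysis and synthesis sides at once.

The matrix $G$ is banded, and its spectrum lies in a fixed compact subinterval of $(0,\infty)$. Polynomials approximate $t^{-1}$ and $t^{-1/2}$ there at a geometric rate. As in [7], it follows that for some $\beta>0$,

$$|(G^{-1})_{jk}|+|W_{jk}|\le Ce^{-\beta\operatorname{dist}(j,k)}. \tag{12}$$

For $\ell\ge1$, a volume comparison shows that at most $C(\Lambda\ell)^d$ indices lie within distance $\ell$ of a given simplex. The growth of polynomials gives

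$$\|p\|_{T'}\le C(\Lambda\ell)^{n+d/2}\|p\|_T\qquad(p\in\pi^n,\ \operatorname{dist}(T,T')\le\ell). \tag{13}$$

Define the sequences $m_j(p)=\langle p,\varphi_j\rangle$ and $a(p)=Wm(p)$. By (12) and (13), all the series involved converge absolutely, and

$$c(p)=G^{-1}m(p)=Wa(p),\qquad |m_j(p)|+|a_j(p)|\le C\Lambda^C\|p\|_{T_j}. \tag{14}$$

**LEMMA 1.** *There is an integer $R_0\le C\log2\Lambda$ with the following property. Let $T$ be a simplex, and let $F$ be a linear functional on $\pi^n$ with $|F(p)|\le\kappa\|p\|_T$. Then*

$$F(p)=u\cdot m(p)=v\cdot a(p)\qquad(p\in\pi^n)$$

*for sequences $u,v$ that are supported within distance $R_0$ of $T$ and have $l_2$-norms at most $C\kappa$.*

*Proof.* We have $\|p\|_T\le C\max|c_i(p)|$, where the maximum is over the indices within distance one of $T$. Insert $c=G^{-1}m$, and split the sum at distance $R_0$ from $T$. The rows of $G^{-1}$ are uniformly bounded in $l_2$, so (12)–(14) give

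$$\|p\|_T\le C\Big(\sum_{\operatorname{dist}(T,T_j)\le R_0}|m_j(p)|^2\Big)^{1/2}+C\sum_{\ell>R_0}e^{-\beta\ell}(\Lambda\ell)^C\|p\|_T.$$

For $R_0$ a sufficiently large multiple of $\log2\Lambda$, the last term is at most $\|p\|_T/2$ and can be absorbed. The Hahn–Banach theorem then supplies $u$. Starting from $c=Wa$ gives $v$. ■

Fix $R\ge2R_0+1$, and consider a pair $(j,k)$ at distance $\ell>R$. We will replace the matrix entry at $(j,k)$ by short-range entries along a path.

Choose a chain of neighboring simplices $T_j=S_0,S_1,\dots,S_\ell=T_k$. By Lemma 1, (13), and (14), there are sequences $u_t,v_t$, supported within distance $R_0$ of $S_t$ and of norm at most $C(\Lambda\ell)^C$, such that

$$u_t\cdot m(p)=m_j(p),\qquad v_t\cdot a(p)=a_k(p)\qquad(p\in\pi^n).$$

We take $u_0=\delta_j$ and $v_\ell=\delta_k$, the unit sequences, and set

$$Y^{jk}=\sum_{t=0}^{\ell}u_tv_t^T-\sum_{t=0}^{\ell-1}u_{t+1}v_t^T. \tag{15}$$

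This matrix has bandwidth at most $2R_0+1$. The sums telescope on either side:

$$Y^{jk}a(p)=a_k(p)\,\delta_j,\qquad (Y^{jk})^Tm(p)=m_j(p)\,\delta_k. \tag{16}$$

Now define

$$\widetilde W=W+\sum_{\operatorname{dist}(j,k)>R}W_{jk}\,\big(Y^{jk}-\delta_j\delta_k^T\big). \tag{17}$$

The matrix in parentheses involves only indices within distance $2\ell$ of $j$, and the absolute values of its entries sum to at most $C(\Lambda\ell)^C$. For each $\ell$, a given row or column is affected by at most $C(\Lambda\ell)^{2d}$ pairs. By (12) and Schur's test,

$$\|\widetilde W-W\|\le C\sum_{\ell>R}e^{-\beta\ell}(\Lambda\ell)^C\le C\Lambda^Ce^{-\beta R/2}. \tag{18}$$

The same estimate, with a larger exponent, allows us to apply (17) termwise to $a(p)$, and its transpose to $m(p)$. By (14) and (16),

$$\widetilde W^Tm(p)=a(p),\qquad \widetilde Wa(p)=c(p).$$

The matrix $\widetilde W$ has bandwidth at most $R$. Thus the functions $\psi_k=\sum_j\widetilde W_{jk}\varphi_j$ have radius $R+1$, and

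$$\sum_k\langle p,\psi_k\rangle\psi_k=\sum_ka_k(p)\psi_k=\sum_jc_j(p)\varphi_j=p.$$

Take $R$ to be a sufficiently large multiple of $\log(\Lambda/\eta)$. By (18), the synthesis operator of $(\psi_k)$ is then within $\eta/3$ of a unitary map from $l_2$ onto $V$. So $(\psi_k)$ is a Riesz basis and $\|P-Q\|\le\eta$. This proves (10) in case (a).

### 5.2. Construction of Order $n$

The operator of [8] has order $n$, but it comes from a family that is in general redundant. To obtain a basis, we combine a moment correction by bubble functions (cf. [15]) with a stable completion (cf. [4]).

Choose a maximal set $\mathcal N$ of vertices no two of which lie in a common simplex. Their stars have disjoint interiors, and every simplex touches one of these stars. Partition the simplices into cells $\Omega_u$, $u\in\mathcal N$, so that $\Omega_u$ contains the star of $u$ and all its simplices touch that star.

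Let $X\subset L_2(\Omega)$ consist of the functions that are polynomials of degree at most $n-1$ on each cell. Let $\Pi$ be the orthogonal projector onto $X$. For $\xi\in X$, define

$$B\xi=\sum_{u\in\mathcal N}\lambda_uq_u,\qquad H\xi=\sum_kc_k(\xi|_{T_k})\,\varphi_k,$$

where $q_u\in\pi^{n-1}$ is determined by $\Pi B\xi=\xi$. The norms $(\int\lambda_uq^2)^{1/2}$ and $\|q\|_{L_2(\Omega_u)}$ are uniformly equivalent on $\pi^{n-1}$. Hence $B$ is well defined, and $B$ and $H$ are bounded local maps from $X$ to $V$. So is

$$E=H+B(I-\Pi H).$$

It satisfies $\Pi E=I$. Extended by locality, it also satisfies $Ep=p$ for $p\in\pi^{n-1}$.

For $u\in\mathcal N$, the Bernstein monomials that contain the factor $\lambda_u$ span a space of bounded dimension, which includes $\lambda_u\pi^{n-1}$. Distinct $u$ give disjoint sets of monomials. Replace each such set by an orthonormal basis of its span that extends a basis of $\lambda_u\pi^{n-1}$. The result is again a local Riesz basis of $V$ with uniform bounds. Let $(y_i)$ be its members other than the chosen bases of the spaces $\lambda_u\pi^{n-1}$, and let $Y$ be their closed span. The splitting $V=BX\oplus Y$ is then uniformly stable.

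Choose an orthonormal basis $(\xi_l)$ of $X$ cell by cell. We claim that

$$\{E\xi_l\}\ \cup\ \{(I-B\Pi)y_i\} \tag{19}$$

is a Riesz basis of $V$ with uniform bounds. Consider the bounded map $(\xi,y)\mapsto E\xi+(I-B\Pi)y$ from $X\times Y$ to $V$. A preimage of $v$ must have $\xi=\Pi v$, and $y$ must be the $Y$-component in the decomposition $v-E\xi=B\xi'+y$. Applying $\Pi$ to this decomposition gives $\xi'=-\Pi y$, so this pair is indeed a preimage. It depends boundedly on $v$, which proves the claim.

The basis (19) has bounded radius. For $p\in\pi^{n-1}$ and compactly supported $v\in V$, we have $\langle p,v\rangle=\langle p,\Pi v\rangle$. Therefore

$$\langle p,(I-B\Pi)y_i\rangle=0,\qquad \langle p,E\xi_l\rangle=\langle p,\xi_l\rangle,$$

and $Qp=Ep=p$.

Finally, the spectrum of $Q|_V$ lies in a fixed compact subinterval of $(0,\infty)$, which we may assume contains $1$. Approximating $t^{-1/2}$ there and normalizing gives a polynomial $g$ of degree at most $C\log(1/\eta)$ with $g(1)=1$ and $|1-tg(t)^2|\le\eta$. By (11), this proves (10) in case (b).

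### 5.3. Error Analysis

Start from a basis that satisfies (10), with $R\ge1$. Apply (11) with $g(t)=(3-t)/2$, which is one step of the orthogonalization iteration of [2]. Since

$$1-tg(t)^2=(1-t)^2\,\frac{4-t}{4},$$

the new operator $Q'$ satisfies $0\le P-Q'\le(P-Q)^2$. A second step gives a quasi-orthogonal basis of radius $9R$. All these operators commute, so its operator $Q''$ satisfies

$$0\le P-Q''\le(P-Q)^4\le\eta^2(P-Q)^2. \tag{20}$$

Suppose that $h<\infty$, and tile $\mathbb R^d$ by cubes of side $Rh$. On each cube, $Qs$ depends only on the values of $s$ in the concentric cube of side $7Rh$. Moreover, $\|Q\|\le3/2$ and $Q$ reproduces $\pi^{L-1}$. The Bramble–Hilbert lemma on the larger cubes gives $\|s-Qs\|\le C(Rh)^L|s|_L$. Since $(P-Q)s=P(s-Qs)$, it follows from (20) that

$$\langle(P-Q'')s,s\rangle\le(C\eta R^L)^2\,h^{2L}|s|_L^2 .$$

By (10), $\eta R^L\le C(\eta\Lambda_*)^{1/2}$. Choose $\eta=c(\varepsilon/\Lambda_*)^2$ with $c$ small. Then $Q''$ satisfies the second inequality in (9) and the bounds $(1-\varepsilon)P\le Q''\le P$. The first inequality in (9) follows from $0\le P-Q''\le I$. The radius is at most $C\log(\Lambda_*/\varepsilon)$, which completes the proof of Theorem 3. ■

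## 6. CONCLUSION

For continuous splines of degree $n$ in dimension $d\ge3n$, we have determined how far local quasi-duality extends to shape-regular meshes.

- Order $n$ is always available with bounded radius, and can be realized by a nearly orthonormal basis.
- For order $n+1$, the worst-case radius grows like $\log\Lambda$ once the shape constant is large enough to admit our examples. Distinct analysis and synthesis families, even redundant or unstable ones, give no better rate than a single quasi-orthogonal basis.
- If $\Lambda$ is infinite, order $n+1$ can be impossible.

The upper bounds hold for all $n$ and $d$, but the lower bounds do not cover every case. We do not know whether the logarithm is needed when $n\ge2$ and $2\le d<3n$. For linear splines in two dimensions, it is needed on the polygons of Proposition 2, and the question is open for meshes of the whole plane. Our examples also contain thin elements, so they do not exclude a bounded radius for special classes of meshes, such as those generated by bisection.

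## APPENDIX: PROOF OF PROPOSITION 1

**The map.** The identity $z\circ M=9z$ is read off from (3). In the coordinates $(x,y)$, the restriction of $M$ to the invariant plane $z=0$ is

$$\begin{pmatrix}81/10&-11/20\\ 1701/40&569/80\end{pmatrix}.$$

Its determinant is $81$ and its trace is $1217/80<18$. Thus $M$ has three distinct eigenvalues $9$ and $9e^{\pm i\theta}$, and all integer powers of $M/9$ are uniformly bounded.

**The triangulation.** For an ordered triangle $F=(u,v,w)$, let $A$ be twice the signed area of its projection on the $(x,y)$ plane, and let $D=\det(u,v,w)$. Table 1 lists four *cap* triangles and five *ring* triangles. Its last three columns are explained below.

**TABLE 1.** Triangles of the Basic Cell and Their Contributions (All Entries Are Exact)

| Type | $F$ | $A$ | $D$ | $e_1$ | $e_2$ | $e_3$ |
|---|---|---:|---:|---:|---:|---:|
| cap | $(e_1,e_2,e_3)$ | 3 | 20 | 290 | 264.5 | 264.5 |
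| cap | $(e_1,-e_3,e_2)$ | 1 | 20 | 89 | 80.5 | −79.5 |
| cap | $(e_2,-e_1,e_3)$ | 1 | 20 | −54 | 63.5 | 63.5 |
| cap | $(e_3,-e_2,e_1)$ | 1 | 20 | 89 | −79.5 | 80.5 |
| ring | $(e_1,-f_3,-e_3)$ | 7 | −835 | 1017 | 0 | −884 |
| ring | $(-e_3,-f_3,e_2)$ | 51 | 45 | 0 | −453 | 555 |
| ring | $(e_2,-f_3,f_2)$ | 81 | 27 | 0 | 135 | 0 |
| ring | $(e_2,f_2,-e_1)$ | 4.75 | −22.25 | 101.25 | −11 | 0 |
| ring | $(-e_1,f_2,f_3)$ | 33.25 | −2130.75 | −1532.25 | 0 | 0 |
| **Sum** | | | | **0** | **0** | **0** |

Join each cap to $0$ and to $f_1$, and join each ring triangle to $f_1$ and to $-f_1$. Let $\mathcal K$ consist of these 18 tetrahedra and their negatives.

The ring triangles and their negatives form a consistently oriented annulus between the hexagon $(e_1,-e_3,e_2,-e_1,e_3,-e_2)$ and the quadrilateral $(f_2,f_3,-f_2,-f_3)$. The caps complete this annulus to an oriented disk $\Sigma^+$, and their negatives complete it to an oriented disk $\Sigma^-$. The caps and their negatives are the eight facets of $O$. Thus $\mathcal K$ consists of the core, the cone from $f_1$ over $\Sigma^+$, and the cone from $-f_1$ over $\Sigma^-$.

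Six times the signed volume of the tetrahedron formed by $F$ and $(0,0,t)$ is $tA-D$. In the table, $162A>|D|$ in every row, and $D>0$ for the caps. Hence the 36 tetrahedra are nondegenerate and coherently oriented, and the sum of their oriented boundaries is $\partial(MO)$. By the mapping degree, a generic point of $MO$ is covered exactly once, and no point outside $MO$ is covered.

We now use a standard criterion [6, Section 4.5]. A finite family of full-dimensional simplices in a convex polytope is a face-to-face triangulation of it if some generic point is covered exactly once and each facet either lies in the boundary or is shared with a simplex on its opposite side. Both conditions have just been checked, so $\mathcal K$ triangulates $MO$. Its boundary triangles involve only the vertices $\pm f_i$, and therefore $O\subset\operatorname{int}MO$. This proves (i) and (ii).

**The integrals.** For a tetrahedron $T$ and one of its vertices $u$,

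$$120\int_Tz\lambda_u=6|T|\Big(z(u)+\sum_{v\text{ vertex of }T}z(v)\Big).$$

For a vertex $u$ of $F$, let $s$ be $z(u)$ plus the sum of $z$ over the three vertices of $F$. The two tetrahedra built on $F$ contribute to $120\int z\lambda_u$ the amount

$$Ds+(162A-D)(s+162)=324\cdot\tfrac12(As+162A-D)$$

if $F$ is a cap, and the amount

$$(162A-D)(s+162)+(162A+D)(s-162)=324\,(As-D)$$

if $F$ is a ring triangle.

By symmetry, the contribution of $-F$ at $e_i$ is the negative of the contribution of $F$ at $-e_i$. The column headed $e_i$ in Table 1 gives the joint contribution of $F$ and $-F$ to $120\int z\lambda_{e_i}$, divided by $324$. Each of these three columns sums to zero. Central symmetry gives the same conclusion for $-e_i$, which proves (iii). ■

## REFERENCES

1. R. E. Bank and H. Yserentant, On the $H^1$-stability of the $L_2$-projection onto finite element spaces, *Numer. Math.* **126** (2014), 361–381.
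2. Å. Björck and C. Bowie, An iterative algorithm for computing the best estimate of an orthogonal matrix, *SIAM J. Numer. Anal.* **8** (1971), 358–364.
3. T. Blu and M. Unser, Approximation error for quasi-interpolators and (multi-)wavelet expansions, *Appl. Comput. Harmon. Anal.* **6** (1999), 219–251.
4. J. M. Carnicer, W. Dahmen, and J. M. Peña, Local decomposition of refinable spaces and wavelets, *Appl. Comput. Harmon. Anal.* **3** (1996), 127–153.
5. C. K. Chui, W. He, and J. Stöckler, Nonstationary tight wavelet frames, I: Bounded intervals, *Appl. Comput. Harmon. Anal.* **17** (2004), 141–197; II: Unbounded intervals, **18** (2005), 25–66.
6. J. A. De Loera, J. Rambau, and F. Santos, "Triangulations: Structures for Algorithms and Applications," Springer, Berlin, 2010.
7. S. Demko, W. F. Moss, and P. W. Smith, Decay rates for inverses of band matrices, *Math. Comp.* **43** (1984), 491–499.
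8. L. Diening, J. Storn, and T. Tscherpel, On the Sobolev and $L^p$-stability of the $L^2$-projection, *SIAM J. Numer. Anal.* **59** (2021), 2571–2607.
9. T. Führer and M. A. Sánchez, Quasi-interpolators with application to postprocessing in finite element methods, arXiv:2404.13183, 2024.
10. P.-O. Löwdin, On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals, *J. Chem. Phys.* **18** (1950), 365–375.
11. T.-H. Nguyen, R. R. Hiemstra, S. Eisenträger, and D. Schillinger, Towards higher-order accurate mass lumping in explicit isogeometric analysis for structural dynamics, *Comput. Methods Appl. Mech. Engrg.* **417** (2023), 116233.
12. P. Oswald, A counterexample concerning the $L_2$-projector onto linear spline spaces, *Math. Comp.* **77** (2008), 221–226.
13. G. Strang and G. Fix, A Fourier analysis of the finite element variational method, *in* "Constructive Aspects of Functional Analysis," Edizioni Cremonese, Rome, 1971.
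14. M. Unser, Quasi-orthogonality and quasi-projections, *Appl. Comput. Harmon. Anal.* **3** (1996), 201–214.
15. A. Veeser and P. Zanotti, Quasi-optimal nonconforming methods for symmetric elliptic problems. III: Discontinuous Galerkin and other interior penalty methods, *SIAM J. Numer. Anal.* **56** (2018), 2871–2894.
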